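\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}
\def\C{\mathcal C}
\def\N{\mathcal N}
\def\F{\mathbb F}
\def\E{\mathbb E}
\def\h{\mathbf h}

\title[Robust Locally Repairable Codes]{The Rate--Distance Trade-off of Robust Locally Repairable Codes with Locality Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear code is an $(r,\beta,\Gamma,\zeta)$ robust locally repairable code if its minimum distance exceeds $\beta$ and every symbol keeps $\zeta$ distinct repair groups of size at most $r$ after any $\Gamma$ further erasures. Tebbi, Chan and Sung bounded the size of these codes by a linear program. For locality two we prove a bound that is asymptotically optimal over every fixed finite field. If $q$ is a power of the prime $p$, then the largest rate of long $q$-ary linear codes with $r=2$ and relative distance $\delta\le 1-1/q$ is
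\[
\frac{p-1}{p}\Big(1-\frac{q\delta}{q-1}\Big)\frac{\log_p^+\min\{\Gamma,\Gamma^2/\zeta\}}{\Gamma}+o\Big(\frac{\log\Gamma}{\Gamma}\Big)
\]
as $\Gamma\to\infty$, uniformly in $\delta$ and $\zeta$. For fixed $\Gamma$ and $\zeta$, the linear program never gives an asymptotic bound below the Gilbert--Varshamov rate. For every $r\ge2$ we also show that, as $\zeta\to\infty$, the largest rate tends to the largest rate for locality $r-1$ and $\zeta=1$. This yields the trade-off for locality three when $\Gamma\to\infty$ and $\zeta\ge(\Gamma+2)^7$.
\end{abstract}

\maketitle

\section{Introduction}

A storage system protects its data by spreading a codeword over many nodes. Its overhead is governed by the rate of the code, and its resistance to large failures by the minimum distance. Most failures affect a single node, and the cost of repairing one depends on how many other nodes must be read. A code has \emph{locality} $r$ if each node can be rebuilt from a repair group of at most $r$ others \cite{GHSY}.

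A repair group is useless while one of its members is busy or has failed. Tebbi, Chan and Sung \cite{TCS} therefore introduced $(r,\beta,\Gamma,\zeta)$ \emph{robust} locally repairable codes. These linear codes correct any $\beta$ erasures, and each node still has $\zeta$ repair groups when any $\Gamma$ other nodes are unavailable. The main theorem of \cite{TCS} bounds the size of such a code by a linear program. That bound is sharp for some short codes. For long codes, as we shall see, it is far from the truth.

This paper studies long linear codes over a fixed field $\F_q$ of characteristic $p$. Its contributions are the following.
\begin{itemize}
\item For $r=2$ and all sufficiently large $\Gamma$, we bound the dimension in terms of the length, $\beta$, $\Gamma$ and $\zeta$ (Theorem \ref{thm:main}).
\item We give codes that meet this bound up to $o(\Gamma^{-1}\log\Gamma)$ in rate (Theorem \ref{thm:trade}). This determines the optimal rate for $r=2$ within a factor $1+o(1)$ as $\Gamma\to\infty$, for each fixed relative distance below $1-1/q$, provided that $\zeta\le\Gamma^{2-\alpha}$ for some fixed $\alpha>0$. The trade-off is the Plotkin line, scaled by a factor that depends on the field only through $p$.
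\item For every $r\ge2$ and every $\Gamma$, we show that letting $\zeta\to\infty$ costs exactly one unit of locality (Theorem \ref{thm:zeta}). This gives the trade-off for $r=3$ when $\Gamma\to\infty$ and $\zeta\ge(\Gamma+2)^7$.
\item We show that, for fixed $r$, $\Gamma$ and $\zeta$, the linear program of \cite{TCS} cannot bound the asymptotic rate below the Gilbert--Varshamov rate (Proposition \ref{prop:LP}). In the ranges above it therefore exceeds the true optimum by a factor exponential in the length.
\end{itemize}
The threshold on $\Gamma$ in Theorem \ref{thm:main} is very large, so the theorem does not replace linear programming for short codes. We do not determine the trade-off for general $r\ge3$.

Section \ref{sec:back} reviews earlier bounds, and Section \ref{sec:codes} sets up the geometry of repair groups. Section \ref{sec:bound} proves the upper bound for locality two. Section \ref{sec:zeta} treats general locality. Section \ref{sec:ex} gives the matching codes and the comparison with the linear program, and Section \ref{sec:concl} concludes.

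\section{Background and Related Works}\label{sec:back}

For codes of length $N$, the program in \cite[Theorem 4.2]{TCS} maximises $\sum_t\binom Nt a_t$ subject to $a_0=1$, $a_1=\dots=a_\beta=0$, $a_t\ge0$, $b_t\ge0$ and
\begin{equation}\label{eq:LP}
\sum_{t=1}^r\binom{N-1-\Gamma}{t}b_{t+1}\ge\zeta(q-1)\sum_{t=0}^N\binom Nt a_t,
\end{equation}
where $b_t=\sum_{i,j}\binom ti\binom{N-t}j(-1)^i(q-1)^{t-i}a_{i+j}$. Later programs use disjoint repair groups \cite{ABHMT}, refined weight distributions \cite{GJR}, local moments \cite{LWX}, or several local views of one symbol \cite{KXHL}. Cadambe and Mazumdar \cite{CM} bounded the dimension by shortening, and Roth \cite{Roth} improved the resulting asymptotic bounds. These two papers assume one repair group per symbol. Codes with several, possibly intersecting, repair groups were studied in \cite{PHO}.

A code has \emph{availability} $t$ if each symbol has $t$ disjoint repair groups. Such a code is robust with $\Gamma=t-1$ and $\zeta=1$, and every robust code has availability at least $(\Gamma+1)/r$. Tamo, Barg and Frolov \cite{TBF} bounded the rate by $\prod_{j=1}^t(1+1/(jr))^{-1}$, which has order $t^{-1/2}$ for $r=2$. Further rate and distance bounds are in \cite{TBF,BK}. Wang, Zhang and Liu \cite{WZL} attained rate $r/(r+t)$ and noted that simplex codes do better for large $t$.

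The closest earlier result is due to Kadhe and Calderbank \cite{KC}. For binary linear codes with $r=2$, under a regularity assumption called exact covering, they bound the rate by $H_2(1/(t+1))\sim t^{-1}\log_2t$. This bound does not involve the distance. Theorem \ref{thm:trade} needs no regularity and gives $(\frac12-\delta+o(1))\,t^{-1}\log_2t$ at relative distance $\delta\le\frac12$, which is optimal (Remark \ref{rem:av}).

Two-query locally correctable codes satisfy dimension bounds of order $(N/t)\log N$ \cite{GKST,DS}. Bhattacharyya, Dvir, Saraf and Shpilka \cite{BDSS} obtained the right dependence on $p$ over $\F_p$ for $t$ proportional to $N$. These bounds are vacuous when $t$ is fixed and $N\to\infty$, but we borrow from their proofs. Lemma \ref{lem:weight} adapts the entropy argument of \cite{GKST,DS}, in the potential form of \cite[Lemma 2.9]{BCG}. The use of additive combinatorics in Lemma \ref{lem:rank} follows \cite{BDSS}. Random sampling of coordinates appears in \cite{KT,DGGW}, and finding clusters by random walks is familiar from graph partitioning \cite{ST}. The final shortening step is that of \cite{CM}.

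\begin{notation}
Throughout, $q=p^h$ with $p$ prime, $\theta=1-1/q$, $\N=\{1,\dots,N\}$, and $\log_p^+x=\max\{0,\log_px\}$. We assume $N>\Gamma$ and $\beta\le N$, and put
\[
\Delta=\Gamma+2,\qquad L=\log_p^+\min\{\Delta,\Delta^2/\zeta\}.
\]
The largest dimension of a $q$-ary linear code of length $n$ with no nonzero word of weight below $d$ is $k_q(n,d)$.
\end{notation}

\section{Robust Locally Repairable Codes}\label{sec:codes}

\subsection{Repair Groups and Shortening}

Let $\C\subseteq\F_q^N$ be a linear code of dimension $K$ whose generator matrix has columns $g_1,\dots,g_N$. A \emph{repair group} of $v\in\N$ is a set $\operatorname{supp}(\h)\setminus\{v\}$, where $\h\in\C^\perp$ and $h_v\neq0$.

\begin{definition}[\cite{TCS}]
The code $\C$ is an $(r,\beta,\Gamma,\zeta)$ \emph{code} if the following hold.
\begin{enumerate}
\item For each $v$ and each set $\gamma\subseteq\N\setminus\{v\}$ of size at most $\Gamma$, at least $\zeta$ distinct repair groups of $v$ of size at most $r$ avoid $\gamma$.
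\item No nonzero codeword has weight at most $\beta$.
\end{enumerate}
We write $R_q(r,\delta,\Gamma,\zeta)$ for the supremum of $\limsup K/N$ over sequences of such codes with $N\to\infty$ and $\liminf\beta/N\ge\delta$.
\end{definition}

Both conditions pass to subcodes. For $S\subseteq\N$, let $\langle S\rangle$ be the span of $\{g_a:a\in S\}$ and let $\rho(S)$ be its dimension. \emph{Shortening on $S$} replaces $\C$ by the subcode $\C_S$ of words that vanish on $S$; we keep the length $N$. This lowers the dimension by $\rho(S)$ and reduces every column modulo $\langle S\rangle$.

\subsection{Blockers}

Call a coordinate $v$ \emph{zero} if $g_v=0$. The other coordinates fall into \emph{classes} of proportional columns, and $P_v$ denotes the class of $v$. A \emph{line} is the set of all classes in the plane spanned by two distinct classes. Shortening on $v$ makes $P_v$ zero and, on each line through $P_v$, merges the other classes into one.

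A \emph{blocker} of $v$ is a set $X\subseteq\N$ that meets every set $R$ with $|R|\le2$ and $g_v\in\langle R\rangle$. A zero coordinate has no blockers. A blocker of $v$ in a shortened code is also one in the original code.

For nonzero $v$, take $P_v$ together with all but one of the other classes on each line through $P_v$. We call such a union \emph{standard}. A set $R$ as above either meets $P_v$ or meets two classes on one line through $P_v$. Hence the blockers of $v$ are exactly the sets that contain a standard set.

\begin{lemma}\label{lem:V}
Let $v$ be a nonzero coordinate of a $(2,\beta,\Gamma,\zeta)$ code. There are a set $V_v$ of nonzero coordinates and a permutation $\pi_v$ of $V_v$ with the following properties.
\begin{enumerate}
\item $\Delta\le|V_v|\le2\Delta$, and each blocker of $v$ contains at least $\Delta$ elements of $V_v$.
\item $\pi_v$ fixes $V_v\cap P_v$ pointwise. For every other $a\in V_v$, the classes of $v$, $a$ and $\pi_v(a)$ are distinct and lie on a line.
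\end{enumerate}
In particular, $g_v\in\langle\{a,\pi_v(a)\}\rangle$ for all $a\in V_v$.
\end{lemma}

\begin{proof}
A blocker $X$ contains $v$. If $|X|\le\Gamma+1$, some repair group of size at most two would avoid $X$. Hence $|X|\ge\Delta$.

For a set $V$ of nonzero coordinates, let $\tau(V)$ be the least value of $|X\cap V|$ over standard sets $X$. It is attained by omitting, on each line, a class with the most elements of $V$. Choose $V_v$ minimal with $\tau(V_v)\ge\Delta$. Deleting an element lowers $\tau$ by at most one, so $\tau(V_v)=\Delta$.

Fix a line through $P_v$ that meets $V_v\setminus P_v$, and let $m$ be the largest number of elements of $V_v\setminus P_v$ in one of its classes. If only one class attained $m$, deleting one of its elements would not change $\tau$. So the line carries at least $2m$ elements of $V_v\setminus P_v$. This gives $|V_v|\le2\tau(V_v)$. List those elements class by class, and let $\pi_v$ shift the list cyclically by $m$ places. Every element then changes class.
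\end{proof}

Put $\phi(x)=x\log_2(\mathrm e/x)$ for $0\le x\le1$, and $\phi(x)=\log_2\mathrm e$ for $x\ge1$. This function is concave and nondecreasing, with $\phi(0)=0$.

\begin{lemma}\label{lem:weight}
Give the coordinates of a linear code weights $w(u)\ge0$. If every blocker of every $v\in A$ has total weight at least $1/2$, then $\rho(A)\le\sum_{u:\,g_u\ne0}\phi(w(u))$.
\end{lemma}

\begin{proof}
The function $2\phi(x)-\phi(2x)$ is nondecreasing, is at most $\phi(x)$, and equals $2x$ for $x\le1/2$. By concavity, for $0\le x\le y$,
\[
\phi(x)+\phi(y)-\phi(x+y)\ge2\phi(x)-\phi(2x)\ge\min\{2x,1\}.
\]
Let $\Phi=\sum_P\phi(w(P))$, summed over classes. By subadditivity, $\Phi$ is at most the claimed bound.

Shorten on a nonzero $v\in A$. On each line through $P_v$, merge the other classes one at a time into the heaviest of them. Let $X$ be the standard set that omits these heaviest classes. Then $\Phi$ falls by at least $\sum_{P\subseteq X}\min\{2w(P),1\}\ge1$. The hypothesis survives shortening, so this step can be carried out $\rho(A)$ times. Since $\Phi\ge0$, the lemma follows.
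\end{proof}

\section{Bounds for Locality Two}\label{sec:bound}

\begin{theorem}\label{thm:main}
For every $q$ and $\varepsilon>0$ there is $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, then every $(2,\beta,\Gamma,\zeta)$ code over $\F_q$ of length $N$ and dimension $K$ satisfies
\[
K\le k_q(N-s,\beta+1)+\frac{p-1}{p}\cdot\frac{sL}{\Delta}+\varepsilon\,\frac{N\log_2\Delta}{\Delta}+2\log_p\Delta
\]
for every integer $0\le s\le N$.
\end{theorem}

\begin{theorem}\label{thm:trade}
Fix $q$. As $\Gamma\to\infty$, uniformly in $\delta\in[0,\theta]$ and $\zeta\ge1$,
\[
R_q(2,\delta,\Gamma,\zeta)=\frac{p-1}{p}\Big(1-\frac{\delta}{\theta}\Big)\frac{L}{\Delta}+o\Big(\frac{\log\Delta}{\Delta}\Big).
\]
\end{theorem}

To use the distance we must find many coordinates of small rank, which a bound on the rank of the whole code does not provide. We show that either the whole code has negligible dimension, or some $O(\Delta)$ coordinates are nearly closed under repair. Such a cluster contains a piece whose rank per coordinate is essentially no larger than that of a repeated simplex code over $\F_p$. We shorten on that piece and repeat.

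In this section, $\C$ is a $(2,\beta,\Gamma,\zeta)$ code and $0<\eta\le1/30$. A \emph{sample} is a random set that contains each nonzero coordinate independently with probability $1/\Delta$.

\subsection{Many Repair Groups Give Large Classes}

Put $D=\max\{1,\min\{\Delta,\zeta/(32\Delta)\}\}$, so that $\log_p(\Delta/D)\le L+5$. Call a coordinate \emph{settled} if it is zero or its class has at least $D$ elements. A settled coordinate stays settled under shortening.

\begin{lemma}\label{lem:settle}
There is a set $S$ with $|S|\le3\lceil\log_2(3/\eta)\rceil N/\Delta$ such that all but at most $\eta N$ coordinates are settled in $\C_S$.
\end{lemma}

\begin{proof}
We claim that shortening on one sample settles a given coordinate $v$ with probability at least $1/2$. Assume that $v$ is unsettled, so $D>1$ and $\zeta\ge32\Delta D$. Regard the two-element repair groups of $v$ as the edges of a graph. A zero coordinate has degree less than $D$ in this graph, since its neighbours lie in $P_v$; it may be treated as sampled with probability $1/\Delta$, which does not change the shortened code. If $a$ is sampled, then either $v$ becomes zero or all neighbours of $a$ join the class of $v$.

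Let $\gamma$ be the set of vertices of degree at least $D$. If $|\gamma|\ge\Delta-1$, the sample meets $\gamma$ with probability at least $1-(1-1/\Delta)^{\Delta-1}\ge1/2$, which settles $v$.

Otherwise at least $\zeta$ repair groups of size at most two avoid $\gamma$. None is empty, and fewer than $D$ are singletons. Deleting $\gamma$ therefore leaves a graph with $m\ge\zeta/2$ edges and degrees $d_a<D\le\Delta$. Let $Z$ count its vertices that have a sampled neighbour. Then
\[
\E Z=\sum_a\big(1-(1-1/\Delta)^{d_a}\big)\ge\frac m\Delta\ge16D.
\]
Changing whether $a$ is sampled changes $Z$ by at most $d_a$. The Efron--Stein inequality gives $\operatorname{Var}Z\le\sum_ad_a^2/\Delta\le2D\,\E Z$. By Chebyshev's inequality, $Z\ge\E Z/2\ge D$ with probability at least $1/2$. This proves the claim.

Let $S$ be the union of $\lceil\log_2(3/\eta)\rceil$ independent samples. The expected number of unsettled coordinates is at most $\eta N/3$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$.
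\end{proof}

\subsection{Finding a Cluster}

Put $c=\eta^2/24$ and $C=4/c$. A \emph{cluster} is a pair $\emptyset\ne A\subseteq T$ of sets of nonzero coordinates such that
\[
|T|\le C\Delta,\qquad |T\setminus A|\le\eta\Delta,\qquad |V_v\setminus T|\le\eta\Delta\quad\text{for all }v\in A.
\]

\begin{lemma}\label{lem:cluster}
If $\C$ has no cluster, then $K\le\frac N\Delta\big(2\eta\log_2\Delta+O_\eta(1)\big)$.
\end{lemma}

\begin{proof}
Let there be $n\ge1$ nonzero coordinates; they index all the matrices below. Let $U(v,\cdot)$ be the uniform distribution on $V_v$. Let $Q$ be the Markov chain that, from $v$, takes a step of $U$ with probability $1-(1-1/\Delta)^{|V_v|}\ge1/2$ and otherwise stays at $v$. For an integer $J=J(\eta)$ chosen below, put
\[
G=\frac1J\sum_{j=0}^{J-1}Q^jU,\qquad w(u)=1+\sum_vG(v,u),\qquad f_b(v)=\sum_{u\in V_b}\frac{G(v,u)}{w(u)}.
\]
Then $\sum_uw(u)=2n$ and $\sum_vf_b(v)\le|V_b|\le2\Delta$. Also $f_b=G\chi$ for a function $\chi$ with values in $[0,1]$, so $Qf_b-f_b=(Q^JU\chi-U\chi)/J$. It follows that
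\begin{equation}\label{eq:harm}
|Uf_b-f_b|\le2|Qf_b-f_b|\le2/J\quad\text{pointwise.}
\end{equation}

\emph{Step 1: $f_b(v)<c$ for all $b$ and $v$.} Put $I=\lceil C/\eta\rceil$, $\sigma_0=0$ and $\sigma_{i+1}=(2/\eta)(\sigma_i+2/J)$. Choose $J$ so large that $\sigma_I\le c/2$. Suppose that $f=f_b$ has maximum $f^*\ge c$, and let $T_i=\{v:f(v)\ge f^*-\sigma_i\}$.

These sets are nonempty and increasing, and $|T_I|\le2\Delta/(c/2)=C\Delta$. Hence $|T_{i+1}\setminus T_i|\le\eta\Delta$ for some $i<I$. For $v\in T_i$, \eqref{eq:harm} shows that the mean of $f^*-f$ on $V_v$ is at most $\sigma_i+2/J=\eta\sigma_{i+1}/2$. Thus at most $\eta|V_v|/2\le\eta\Delta$ elements of $V_v$ lie outside $T_{i+1}$. So $(T_i,T_{i+1})$ is a cluster, a contradiction.

\emph{Step 2: sampling makes most blockers heavy.} Let $S$ be the union of independent samples $S_1,\dots,S_{J-1}$. For each nonzero $v$, define a walk with $b_0=v$. If $S_j$ meets $V_{b_{j-1}}$, choose $a$ uniformly in the intersection and put $b_j=\pi_{b_{j-1}}(a)$. Otherwise put $b_j=b_{j-1}$. This walk has transition matrix $Q$.

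By induction, $g_v\in\langle S\cup\{b_j\}\rangle$ for all $j$. A blocker $X$ of $v$ in $\C_S$ therefore meets $\{a,\pi_{b_j}(a)\}$ for each $a\in V_{b_j}$, and so contains at least half of $V_{b_j}$. Define
\[
\nu=\frac1J\sum_{j=0}^{J-1}U(b_j,\cdot),\qquad Z_v=\sum_u\frac{\nu(u)^2}{w(u)}.
\]
Then $\nu(X)\ge1/2$, and the Cauchy--Schwarz inequality gives $w(X)\ge1/(4Z_v)$. By the Markov property and Step 1,
\[
\E Z_v\le\frac2{J^2}\sum_{i\le j<J}\E\sum_u\frac{U(b_i,u)U(b_j,u)}{w(u)}
\le\frac2J\sum_{i<J}\E\,\frac{f_{b_i}(b_i)}{|V_{b_i}|}\le\frac{2c}\Delta.
\]
Let $B=\{v:Z_v\le\eta/(4\Delta)\}$. Each $v$ lies outside $B$ with probability at most $8c/\eta=\eta/3$. Fix an outcome with $|S|\le3Jn/\Delta$ and $|B|\ge(1-\eta)n$.

\emph{Step 3: counting dimensions.} In $\C_S$, each blocker of each $v\in B$ has $w(X)\ge\Delta/\eta$. Apply Lemma \ref{lem:weight} with weights $\eta w/(2\Delta)$. By Jensen's inequality, $B$ has rank at most $n\phi(\eta/\Delta)$ in $\C_S$.

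After shortening on $B$ as well, at most $\eta n$ nonzero coordinates remain. By Lemma \ref{lem:V}, Lemma \ref{lem:weight} applies to them with all weights $1/(2\Delta)$. Altogether,
\[
K\le\frac{3Jn}\Delta+\frac{\eta n}\Delta\log_2\frac{\mathrm e\Delta}\eta+\frac{\eta n}{2\Delta}\log_2(2\mathrm e\Delta).\qedhere
\]
\end{proof}

\subsection{The Rank of a Cluster}

We use two results of additive combinatorics. Let $Y_1,Y_2$ be subsets of an $\F_p$-vector space, each of size at most $n$, and suppose that $y_1+y_2\in Y_2$ for at least $\kappa n^2$ pairs in $Y_1\times Y_2$.

The Balog--Szemer\'edi--Gowers theorem \cite[Theorem 2.29]{TV} gives subsets $Y_i'\subseteq Y_i$ of size $\Omega_\kappa(n)$ with $|Y_1'+Y_2'|=O_\kappa(n)$. We may trim them to equal size. Ruzsa's theorem \cite{Ruzsa} states that if $|Y_1'|=|Y_2'|$ and $|Y_1'+Y_2'|\le\alpha|Y_1'|$, then $Y_1'$ lies in a subspace of size at most $\alpha^2p^{\alpha^4}|Y_1'|$. Thus there is an $\F_p$-subspace $W_0$ with
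\begin{equation}\label{eq:BSG}
|W_0|=O_{p,\kappa}(n),\qquad|W_0\cap Y_1|=\Omega_{p,\kappa}(n).
\end{equation}

\begin{lemma}\label{lem:rank}
There is $C'=C'(q,\eta)$ with the following property. If $\C$ has a cluster, then there are an integer $\mu\ge1$ and a set $F$ of at least $\Delta/2$ nonzero coordinates such that each class has at most $C'\mu$ elements in $F$, and
\[
\rho(F)\le\min\Big\{1,\frac{(p-1)|F|}{(1-15\eta)p\Delta}\Big\}\log_p^+\frac\Delta\mu+C'.
\]
\end{lemma}

\begin{proof}
Let $(A,T)$ be a cluster. The constants $C_1,C_2,C_3\ge1$ below depend only on $q$ and $\eta$.

\emph{Step 1: passing to classes of comparable size.} Put $m(a)=|P_a\cap T|$. Since $|T|\ge(1-\eta)\Delta$, there is a least $\mu$ such that more than $2\eta\Delta$ elements of $T$ have $m(a)\le\mu$. Put
\[
n=\Delta/\mu,\qquad\Lambda=2qC^2/\eta^2,\qquad T^\circ=\{a\in T:\mu\le m(a)\le\Lambda\mu\}.
\]
The set $T^\circ$ meets at most $Cn$ classes. Call a class \emph{heavy} if it has more than $\Lambda\mu$ elements in $T$. There are at most $Cn/\Lambda$ heavy classes.

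For a class $P$, let $E(P)$ be the set of $b\in T$ such that $P$, $P_b$ and some heavy class are distinct and lie on a line. A line has at most $q+1$ classes, so
\[
\sum_P|E(P)|\le q|T|Cn/\Lambda\le\eta^2n\Delta/2.
\]
Hence at most $\eta n/2$ classes have $|E(P)|>\eta\Delta$. More than $\eta\Delta$ elements of $A$ have $m(a)\le\mu$, and they lie in more than $\eta n$ classes. We can therefore choose a set $A_1\subseteq A$ of $\lceil\eta n/2\rceil$ coordinates from distinct classes, each with $m(v)\le\mu$ and $|E(P_v)|\le\eta\Delta$.

Let $v\in A_1$. At most $\eta\Delta$ elements of $V_v$ lie outside $T$. By the choice of $\mu$, at most $2\eta\Delta$ lie in $T$ and have $m(a)<\mu$. If $a\in V_v$ lies in a heavy class, then $\pi_v(a)$ lies in $E(P_v)$ or outside $T$, so there are at most $2\eta\Delta$ such $a$. Thus $|V_v\setminus T^\circ|\le5\eta\Delta$.

If $n<1/\eta$, then $F=T^\circ$ has rank at most $C/\eta$ and proves the lemma. Assume from now on that $n\ge1/\eta$, that is, $\mu\le\eta\Delta$. Call $a\in V_v$ \emph{regular} for $v\in A_1$ if both $a$ and $\pi_v(a)$ lie in $T^\circ\setminus P_v$. All but at most $12\eta\Delta$ elements of $V_v$ are regular.

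\emph{Step 2: a subspace over $\F_p$.} Let $Y$ be the set of nonzero multiples of the columns $g_a$ with $a\in T^\circ$. Then $Y=-Y$ and $|Y|\le qCn$. For each regular $a$ there is a multiple $y(v,a)\in Y$ of $g_a$ with $g_v-y(v,a)\in Y$. For fixed $v$, each vector arises from at most $\Lambda\mu$ values of $a$.

Consequently, at least $\eta n^2/(4\Lambda)$ pairs $(v,y)\in A_1\times Y$ satisfy $g_v+y\in Y$. By \eqref{eq:BSG}, there is an $\F_p$-subspace $W_0$ with $|W_0|\le C_1n$ that contains $g_v$ for all $v$ in a set $A_2\subseteq A_1$ of size at least $n/C_1$.

Put $\kappa=\eta/(2qCC_1\Lambda)$, and call a coset of $W_0$ \emph{dense} if it contains at least $\kappa n$ elements of $Y$. There are at most $qC/\kappa$ dense cosets. Together with $W_0$, they span an $\F_p$-subspace $W$ with $|W|\le C_2n$. Define
\[
F=\{a\in T^\circ:\text{some nonzero multiple of }g_a\text{ lies in }W\}.
\]
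Then
\begin{equation}\label{eq:dimW}
\rho(F)\le\dim_{\F_p}W\le\log_pn+\log_pC_2.
\end{equation}

For $v\in A_2$ and regular $a$, the vectors $y(v,a)$ and $y(v,a)-g_v$ lie in $Y$ and in the same coset of $W_0$. Together they determine $v$ and the class of $a$. So the number of pairs $(v,a)$ for which this coset is not dense is at most
\[
|Y|\cdot\kappa n\cdot\Lambda\mu\le\eta\Delta|A_2|/2.
\]
At least half of the elements of $A_2$ therefore occur in at most $\eta\Delta$ such pairs. They form a set $A_3$ with $|A_3|\ge n/(2C_1)$ and $|V_v\setminus F|\le13\eta\Delta$ for $v\in A_3$. By Lemma \ref{lem:V},
\begin{equation}\label{eq:XF}
|X\cap F|\ge(1-13\eta)\Delta\quad\text{for every blocker $X$ of every $v\in A_3$.}
\end{equation}
In particular, $|F|\ge(1-13\eta)\Delta\ge\Delta/2$.

\emph{Step 3: either the rank halves or $F$ is larger.} For $\lambda\in\F_q\setminus\F_p$, let $W_\lambda=\{y\in W:\lambda y\in W\}$. Put $C_3=2q^2C_1C_2\Lambda/\eta$.

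Suppose first that some $W_\lambda$ has index at most $C_3$ in $W$. Let $W^{(i)}$ be the set of $y$ with $y,\lambda y,\dots,\lambda^iy\in W$. The map $y\mapsto\lambda^iy+W_\lambda$ from $W^{(i)}$ to $W/W_\lambda$ has kernel $W^{(i+1)}$. Hence $W^{(h-1)}$ has index at most $C_3^{h-1}$ in $W$. It is a vector space over $\F_p(\lambda)$, a field of degree at least two over $\F_p$. Therefore
\[
\rho(F)\le\tfrac12\dim_{\F_p}W+(h-1)\log_pC_3.
\]
The minimum in the lemma is at least $1/2$, so this case is complete.

Otherwise every $W_\lambda$ has fewer than $C_2n/C_3$ elements. Their union has fewer than $|A_3|$ elements, so some $v\in A_3$ satisfies $W\cap\F_qg_v=\F_pg_v$. Call $y\in W$ \emph{bad} if $\lambda y\in W+\F_qg_v$ for some $\lambda\in\F_q\setminus\F_p$. For each $\lambda$, these $y$ form at most $q$ cosets of $W_\lambda$. So there are at most $q^2C_2n/C_3\le\eta n/\Lambda$ bad vectors.

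Let $F^*$ be the set of $a\in F\setminus P_v$ for which some nonzero multiple $y\in W$ of $g_a$ is not bad. Then $|F\setminus F^*|\le\eta\Delta+\mu\le2\eta\Delta$. For such a $y$, if $\alpha g_v+\lambda y\in W$, then $\lambda\in\F_p$, and hence also $\alpha\in\F_p$. Thus $F^*$ meets at most $p$ classes on each line through $P_v$.

Let $X$ be the standard set that omits, on each line, a class with the most elements of $F^*$. Then $|X\cap F|\le2\eta\Delta+\frac{p-1}p|F|$. By \eqref{eq:XF}, $\frac{p-1}p|F|\ge(1-15\eta)\Delta$. The minimum in the lemma is now $1$, and \eqref{eq:dimW} completes the proof.
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Implied constants depend on $q$ and $\eta$. First shorten as in Lemma \ref{lem:settle}, losing $O(N/\Delta)$ dimensions. Call the at most $\eta N$ coordinates that are now unsettled \emph{exceptional}.

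While the current code has a cluster and fewer than $s$ zero coordinates, shorten on the set $F$ given by Lemma \ref{lem:rank}. Let $F'$ be the union of the current classes that meet $F$. All of $F'$ becomes zero, so the sets $F'$ from different rounds are disjoint. For large $\Delta$, each round costs
\[
\rho(F)\le2\log_p\Delta\le4|F|\Delta^{-1}\log_2\Delta
\]
dimensions. We use the first of these bounds for the last round, and divide the earlier rounds into three types.

\begin{enumerate}
\item At least half of $F$ is exceptional. Over these rounds, $\sum|F|\le2\eta N$.
\item Less than half of $F$ is exceptional, and $C'\mu\le\eta D$. A class containing a non-exceptional coordinate has at least $D$ elements, of which at most $\eta D$ lie in $F$. Thus $|F'|\ge|F|/(2\eta)$, and again $\sum|F|\le2\eta N$.
\item In the remaining rounds $\mu>\eta D/C'$, so $\log_p^+(\Delta/\mu)\le L+O(1)$. Since $|F|\ge\Delta/2$ and $L\le\log_2\Delta$, Lemma \ref{lem:rank} gives
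\[
\rho(F)\le\frac{|F|}\Delta\Big(\frac{p-1}pL+30\eta\log_2\Delta+O(1)\Big).
\]
Over these rounds $\sum|F|\le s$, because fewer than $s$ coordinates are zero before the last round.
\end{enumerate}

The final code either has at least $s$ zero coordinates or has no cluster. In the first case its dimension is at most $k_q(N-s,\beta+1)$. In the second, Lemma \ref{lem:cluster} applies. Adding all the contributions,
\[
K\le k_q(N-s,\beta+1)+\frac{p-1}p\cdot\frac{sL}\Delta+\frac N\Delta\big(48\eta\log_2\Delta+O(1)\big)+2\log_p\Delta.
\]
Take $\eta=\min\{1/30,\varepsilon/50\}$, and then take $\Delta_0$ large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:trade}]
Take $N-s=\min\{N,\lfloor\beta/\theta\rfloor\}$. Then $\beta+1>\theta(N-s)$, so the Plotkin bound gives $k_q(N-s,\beta+1)=O(\log N)$. Also $\limsup s/N\le1-\delta/\theta$. Divide the inequality of Theorem \ref{thm:main} by $N$ and let $N\to\infty$.
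\end{proof}

\section{Cost of Alternative Repair Groups}\label{sec:zeta}

We now allow any locality and ask what a large value of $\zeta$ costs.

\begin{theorem}\label{thm:zeta}
Let $r\ge2$, $k=\lceil\zeta^{1/r}\rceil$ and $\xi=\Delta\ln(k+r)/k$. Every $(r,\beta,\Gamma,\zeta)$ code of length $N$ has an $(r-1,\beta,\Gamma,1)$ subcode of codimension at most $\xi N$. Moreover,
\[
R_q(r-1,\delta,\Gamma,1)\le R_q(r,\delta,\Gamma,\zeta)\le R_q(r-1,\delta,\Gamma,1)+\xi.
\]
In particular, $R_q(r,\delta,\Gamma,\zeta)\to R_q(r-1,\delta,\Gamma,1)$ as $\zeta\to\infty$.
\end{theorem}

\begin{proof}
We may assume $\xi<1$ for the first claim, since otherwise the zero subcode works. Fix $v$. To each $\gamma\subseteq\N\setminus\{v\}$ with $|\gamma|\le\Gamma$ we attach a set $B_\gamma$ disjoint from $\gamma$.

If some repair group of size less than $r$ avoids $\gamma$, let $B_\gamma$ be that group. Otherwise at least $\zeta$ groups of size exactly $r$ avoid $\gamma$, and their union has at least $k$ elements. In this case let $B_\gamma$ be a union of some of them with $k\le|B_\gamma|<k+r$, and call $\gamma$ \emph{full}.

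Form a tree with root $\emptyset$, in which a node $\gamma$ with $|\gamma|<\Gamma$ has the children $\gamma\cup\{a\}$ for $a\in B_\gamma$. It has at most $(k+r)^\Gamma$ nodes. Let $S$ contain each coordinate independently with probability $x=(\Gamma+1)\ln(k+r)/k$. Say that $v$ \emph{fails} if $S$ misses $B_\gamma$ for some full node of its tree. This has probability at most $(k+r)^\Gamma\mathrm e^{-xk}=1/(k+r)$. So for some outcome, $S$ and the failed coordinates together number at most $\xi N$. Shorten on all of them.

A failed coordinate now has the empty repair group. Let $v$ be any other coordinate, and let $\gamma^*\subseteq\N\setminus\{v\}$ have size at most $\Gamma$. Starting at the root, add an element of $B_\gamma\cap\gamma^*$ to $\gamma$ for as long as one exists. We stop at a node with $B_\gamma\cap\gamma^*=\emptyset$. If this node is not full, then $B_\gamma$ is the required group. If it is full, some repair group inside $B_\gamma$ contains an element $a\in S$. Since $a$ is zero in the subcode, deleting it leaves a repair group of size $r-1$. This proves the first claim and the upper bound.

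For the lower bound, append $\Gamma+\zeta+1$ zero coordinates to an $(r-1,\beta,\Gamma,1)$ code. After any $\Gamma$ erasures, a coordinate still has a repair group of size at most $r-1$ that uses no appended coordinate; for an appended coordinate this group is empty. Adding any one of $\zeta$ other surviving appended coordinates gives $\zeta$ distinct groups of size at most $r$.
\end{proof}

\begin{corollary}\label{cor:three}
Fix $q$. As $\Gamma\to\infty$, uniformly in $\delta\in[0,\theta]$ and $\zeta\ge\Delta^7$,
\[
R_q(3,\delta,\Gamma,\zeta)=\Big(\frac{p-1}p\Big(1-\frac\delta\theta\Big)+o(1)\Big)\frac{\log_p\Delta}\Delta.
\]
\end{corollary}

\begin{proof}
Here $\xi=O(\Delta^{-4/3}\log\Delta)$. Apply Theorem \ref{thm:zeta}, and then Theorem \ref{thm:trade} with $\zeta=1$.
\end{proof}

\section{Optimal Codes and Discussion}\label{sec:ex}

The codes that meet the bound are Gilbert--Varshamov subcodes of direct sums of repeated simplex codes. The simplex codes are defined over $\F_p$ even when $q>p$. Their locality and availability are well known \cite{CM,WZL}.

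\begin{proof}[Proof of the lower bound in Theorem \ref{thm:trade}]
Implied constants depend only on $q$. Put $\eta=1/\log_p\Delta$ and $m=\lfloor L+\log_p\eta\rfloor$. If $m<2$, then $L=O(\log\log\Delta)$ and there is nothing to prove. Otherwise $p^m\le\eta\min\{\Delta,\Delta^2/\zeta\}$. Put
\[
\ell=\Big\lceil\frac{(1+\eta)\Delta}{p^{m-1}-1}\Big\rceil,\qquad\text{so that}\qquad\ell\ge\frac{2\zeta}{\eta\Delta}.
\]
Let $\C_0$ be the code over $\F_q$ whose columns consist of $\ell$ copies of one nonzero vector from each one-dimensional subspace of $\F_p^m$. It has dimension $m$ and length
\[
n_0=\ell\,\frac{p^m-1}{p-1}\le\frac{p\Delta}{p-1}\big(1+O(\eta+p^{-m})\big).
\]

Each class lies on $(p^{m-1}-1)/(p-1)$ lines, and each such line has $p$ further classes of size $\ell$. If $x$ coordinates survive in these $p$ classes, they form at least $\ell(x-\ell)/2$ pairs from distinct classes. Each pair is a repair group. Summing over the lines, after $\Gamma$ erasures a coordinate has at least
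\[
\frac\ell2\big(\ell(p^{m-1}-1)-\Gamma\big)\ge\frac{\ell\eta\Delta}2\ge\zeta
\]
repair groups of size two. The same holds in every subcode of a direct sum of copies of $\C_0$.

The words of $\C_0$ correspond to the $\F_p$-linear maps $\F_p^m\to\F_q$. There are at most $q^hp^{mj}$ maps of rank $j\le h$. Each gives a word of weight at least $n_0(1-p^{-j})\ge n_0\theta j/h$, by concavity.

In the direct sum of $B$ copies, a word of weight at most $\delta n_0B$ therefore has ranks summing to at most $hB\delta/\theta$. The number of such words, including zero, is at most
\[
M=\big((h+1)q^h\big)^Bq^{mB\delta/\theta}.
\]
Choose a maximal subcode that contains none of them except zero. By maximality, its translates by these words cover the direct sum. Its dimension is thus at least $mB-\log_qM$. Letting $B\to\infty$ gives
\[
R_q(2,\delta,\Gamma,\zeta)\ge\frac{m(1-\delta/\theta)-O(1)}{n_0}\ge\frac{p-1}p\Big(1-\frac\delta\theta\Big)\frac L\Delta-O\Big(\frac{\log\log\Delta}\Delta\Big).\qedhere
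\]
\end{proof}

\begin{remark}\label{rem:av}
For $p=2$ and $\zeta=1$, each coordinate of $\C_0$ has $\ell(2^{m-1}-1)\ge\Delta$ disjoint repair groups. Hence, for fixed even $q$ and $\delta\in[0,\theta]$, the largest asymptotic rate of linear codes with locality two and availability $t$ is $(1-\delta/\theta+o(1))(\log_2t)/(2t)$ as $t\to\infty$.
\end{remark}

The constraint \eqref{eq:LP} sees only the average number of repair groups per coordinate. A few coordinates can supply all of them.

\begin{proposition}\label{prop:LP}
If $m<N$ and $\binom{N-1-\Gamma}{r}\binom m{r+1}\ge\zeta\binom N{r+1}$, then the linear program of \cite{TCS} has value at least $q^{k_q(N-m,\beta+1)}$.
\end{proposition}

\begin{proof}
Take a largest linear code of length $N-m$ with no nonzero word of weight at most $\beta$, and append $m$ zero coordinates. Let $A_t$ and $B_t$ be the weight distributions of the resulting code $\C$ and of its dual. Put $a_t=A_t/\binom Nt$. The MacWilliams identity gives $b_t=|\C|B_t/\binom Nt\ge0$. Since $B_{r+1}\ge(q-1)\binom m{r+1}$, constraint \eqref{eq:LP} holds. The objective value is $|\C|$.
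\end{proof}

For fixed $r$, $\Gamma$ and $\zeta$ one can take $m=O(N^{1/(r+1)})$. At relative distance $\delta<\theta$, the asymptotic rate bound given by the program is therefore at least the Gilbert--Varshamov rate $1-H_q(\delta)$. This is positive and independent of $\Gamma$. By Theorem \ref{thm:trade} and Corollary \ref{cor:three}, the true rate in the ranges they cover is $O(\Gamma^{-1}\log\Gamma)$.

\section{Conclusion}\label{sec:concl}

For locality two and any fixed finite field, we determined the optimal rate of long linear robust codes up to $o(\Gamma^{-1}\log\Gamma)$, as a function of the relative distance and of $\zeta$. At this scale, up to $\Gamma$ alternative repair groups are free. The main term then decreases linearly in $\log\zeta$ and vanishes at $\zeta\approx\Gamma^2$. For every locality $r\ge2$, unboundedly many alternatives cost exactly one unit of locality. It would be useful to have a practical threshold in Theorem \ref{thm:main}, and to determine the trade-off for $r\ge3$ with small $\zeta$.

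\end{document}
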